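# Partial maps give near-optimal hybrid agents for deterministic quantum-accessible environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamann and Wölk showed that amplitude amplification speeds up learning in deterministic strictly epochal environments for agents that ignore unrewarded epochs. In this paper, we determine how much more can be gained from the percepts of these epochs. We consider fully observable environments with $A$ actions, $S$ states per step and epoch length $L$. We assume reversible quantum access to whole epochs and count the epochs needed in the worst case to find a reward. We construct an agent that combines a partial map with nested amplitude amplification, and we prove a lower bound for all agents. The bounds agree up to polylogarithmic factors for every fixed $L$, and up to $S^{o(1)}$ whenever $L$ and $\log A$ are $S^{o(1)}$. For $A\ge S$ and fixed $L\ge3$, the optimum is $\tilde\Theta(\sqrt A\,S^{1-1/(2L-2)})$. This beats both amplitude amplification and a complete quantum-built map by a power of $S$. If only $k$ epochs can be played coherently, the optimal speedup in this case is linear in $k$ up to $k=\sqrt A$, and then grows as $k^{1/(2L-3)}$ until it saturates. As an application, we find directed paths of constant length $q$ in $n$-vertex graphs with $\tilde O(n^{3/2-1/(2q)})$ adjacency-matrix queries. The best previous saving in the exponent was exponentially small in $q$.

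## I. Introduction

In reinforcement learning (RL), an agent has to find rewards before it can learn from them. If the environment accepts superpositions of actions, quantum search can shorten this exploration [1]. The resulting speedup has been demonstrated experimentally [2], and specially structured environments even allow exponential improvements [3].

Hamann and Wölk [4] analyzed a hybrid agent for deterministic strictly epochal (DSE) environments. If a classical agent needs $\langle T\rangle_c$ epochs and $\langle J\rangle$ rewards to learn, their agent needs $O(\sqrt{\langle T\rangle_c\langle J\rangle})$ epochs. With rare rewards and only $k$ coherent epochs in a row, it still gains a factor of order $k$. The agent has since been extended to unknown target distances [5] and to dynamic environments [6].

The agents of Ref. [4] may keep a map of the environment, but they update it only after a reward. With $A$ actions and epoch length $L$, the first reward can therefore cost about $A^{L/2}$ epochs. At the other extreme, an agent can map every reachable state by quantum graph search [7]. With $S$ states per step, this costs about $S\sqrt A$ epochs. Unstructured search gives a lower bound of order $\sqrt{SA}$, compare Ref. [8], which leaves a polynomial gap.

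In this paper, we close this gap. We introduce an agent that maps only those states which are cheap to find and searches the rest in superposition. We then construct environments in which no agent does substantially better. For example, for $S=A=n$ and $L=3$, both strategies above need about $n^{3/2}$ epochs, whereas the optimum is $\tilde\Theta(n^{5/4})$.

Our bounds cover (i) ideal quantum computers and (ii) computers that are measured completely after at most $k$ epochs. In the second model, search [9] and two-level AND-OR trees [10] have a speedup that is linear in $k$ until it saturates. We find that exploration has an additional regime, in which coherence is much less valuable.

The agent also gives a new graph algorithm. Cornelissen, Gilani and Patro [11] find a directed path of constant length $q$ with $\tilde O(n^{3/2-\alpha_q})$ queries, where $\alpha_q$ decays roughly as $1.33^{-q}$. We obtain the saving $1/(2q)$, which is larger for all sufficiently large $q$.

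We use several earlier ideas. Our search routine extends variable-time search [12], in the nested form of Ambainis, Kokainis and Vihrovs [13]. The new step is to measure long-running branches and keep the states they have found. Random sampling was combined with variable-time search by Le Gall [14], and our sampling estimate is in the spirit of Ref. [15]. The lower bound uses the adversary method [16]. Its move, which removes the preimages of one value, resembles the one used for surjectivity by Beame and Machmouchi [17]. Limited coherence is handled through measurement transcripts, as in Ref. [10].

We define the environments in Sec. II and the quantum access in Sec. III. We then describe the agent in Sec. IV and prove the upper and lower bounds in Sec. V. Sec. VI discusses limitations and open questions.

## II. Epochal environments

We consider fully observable DSE environments with action set $[A]=\{1,\dots,A\}$, where $A\ge2$. Every epoch starts in the same state and consists of $L$ steps. Each step has its own set of $S\ge3$ possible resulting states. The transitions are deterministic and unknown to the agent, which knows $S$, $A$ and $L$.

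An action sequence $\vec a\in[A]^L$ determines the percepts $\vec s(\vec a)$, which are the visited states. It also determines a reward $r(\vec a)\in\{0,1\}$, which is a function of the last state.

For a prefix $y$ of an action sequence, $v(y)$ denotes the state to which it leads. The *height* of a state is the number of steps that remain. A *map* is a set of states of height at least one, each stored with a prefix that leads to it. Any transition out of a mapped state can be tested in one epoch.

We write
$$
h=\lfloor\log_AS\rfloor .
$$
This is the largest number of steps for which all prefixes can lead to different states.

## III. Exploration with limited coherence

We assume that one epoch applies the self-inverse unitary
$$
U_E|\vec a\rangle|z\rangle=|\vec a\rangle|z\oplus(\vec s(\vec a),r(\vec a))\rangle ,
$$
possibly controlled by another qubit. Two epochs give the reward oracle of Refs. [1, 4]. In the same way, they give an oracle for any property of the percepts.

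A *$k$-coherent agent* is a classical randomized algorithm that runs quantum circuits, called blocks. Each block contains at most $k$ epochs and ends with a measurement of all qubits. Thus $k$ corresponds to $\alpha_ok_{\max}$ in Ref. [4]. We allow $k=\infty$, and we count only epochs.

Let $T^*$ be the least number of epochs with which a $k$-coherent agent finds a rewarded sequence with probability at least $9/10$, in every environment that has one.

Up to a constant depending on the threshold $Q_l\in(0,1]$, this is also the optimal worst-case average learning time of Ref. [4]. That is the average time until the classical policy wins with probability at least $Q_l$. Indeed, an agent can repeat the search until it succeeds and then replay the sequence. Conversely, we can stop a learning agent after twenty times its worst-case average learning time. If we play $\lceil3/Q_l\rceil$ samples from its policy initially and after each block, we find a reward with probability at least $1-1/20-e^{-3}>9/10$.

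The cost of searching $x$ items is described by
$$
c(x)=\sqrt x+x/k .
$$
For $u\ge1$ we have $c(ux)\le u\,c(x)\le c(u^2x)$.

**Fact 1** [9, 18]. *Consider $n$ action sequences and a property that can be decided from a sequence, its percepts and its reward. A $k$-coherent procedure finds a sequence with this property, or reports that there is none, in $O(c(n)\log(1/\epsilon))$ epochs. It overlooks existing solutions with probability at most $\epsilon$ and never returns a wrong one.*

This is Grover search with an unknown number of solutions, applied to groups of size $\Theta(k^2)$ and followed by a classical check. For $k$ below a constant, the search is classical.

Fact 1 gives two basic strategies.

1. *No map.* Search all sequences, at cost $O(c(A^L))$.
2. *Complete map.* At each mapped state, search repeatedly for an action that leads to a new state or a reward. This takes $O(SL)$ searches and $O(SL\,c(A)\log(SL))$ epochs.

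An agent that uses only the reward oracle before its first reward cannot beat the first strategy. Two states per step suffice to reward an arbitrary single sequence, so the search bound $\Omega(c(A^L))$ of Ref. [9] applies.

## IV. Description of the mapping agent

Let $L\ge h+2$. The agent has a real parameter $d\in[1,A]$. It is willing to pay about
$$
\rho=c(A/d)
$$
epochs for each new state on its map.

The agent is a recursive procedure $\mathrm{Explore}_\ell(Y,p,K)$. Here $Y$ is a nonempty set of at most $SA$ prefixes that end at height $\ell$, and $p\in(0,1]$ is a sampling rate. The map $K$ contains states for which the calling procedure is responsible. We call $(Y,K)$ *positive* if some rewarded sequence extends a prefix $y\in Y$ and avoids $K$ from $v(y)$ onwards, including $v(y)$.

Every procedure keeps a *list* of the states of height at least one that it has discovered outside its input map. It stops as soon as it finds a reward.

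To define a *random cluster*, sample each $y\in Y$ with probability $p$ and declare each transition open with probability $1/d$, all independently. The cluster consists of the states of height at least one that can be reached from a sampled $v(y)$ along open transitions. All states of the connecting path, including its ends, must lie outside $K$.

For $\ell=0$, the procedure searches $Y$ for a reward by Fact 1. For $\ell\ge1$, it performs the following steps.

1. **Sparse mapping.** Find $R$ independent random clusters, where $R$ is fixed below. To find a cluster, divide the sampled prefixes, and the open transitions out of each cluster state of height at least two, into groups of size at most $\lceil A/d\rceil$. Search each group repeatedly for a state that lies neither in $K$ nor in the part of the cluster found so far. Let $K_1$ be the union of $K$ and the clusters.

2. **Search outside the map.** For $y\in Y$ and a map $K'\supseteq K_1$, define a procedure $P_y(K')$ as follows.

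   (a) Play $y$, and stop if $v(y)\in K'$.

   (b) Otherwise list $v(y)$ and run $\mathrm{Explore}_{\ell-1}(\{y\}\times[A],1/d,K')$.

   Search over these procedures with the routine of Appendix A. It runs them in superposition and occasionally adds the list of one run to the map. Let $K_2$ be the final map.

3. **Continuation from the map.** Let $Z$ contain one stored prefix for each state of height $\ell$ in $K_2\setminus K$. If $Z$ is nonempty, run $\mathrm{Explore}_{\ell-1}(Z\times[A],1/d,K)$ with the *original* map $K$.

The list of $\mathrm{Explore}_\ell$ consists of the states added to the map in steps 1 and 2 and those listed in step 3. A procedure that is called directly passes each discovery to its caller at once.

Every listed state is reached, by a path avoiding $K$, from a listed state of height $\ell$ in $v(Y)$. This follows by induction on $\ell$ and also holds for unfinished runs.

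The agent itself runs
$$
\mathrm{Explore}_{L-h-1}\big([A]^{h+1},\,p_0,\,\emptyset\big),\qquad p_0=\min\{1,S/(dA^h)\}. \tag{1}
$$

## V. Analysis of the mapping agent

We first bound the learning time of this agent. Then we prove a lower bound for all agents, evaluate the result for limited coherence, and apply it to directed graphs.

For $L\ge h+2$, the relevant quantities are
$$
N_d=A\,d^{\,L-h-2}\max\{S,dA^h\},\qquad B(d)=S\sqrt{A/d}+c(N_d). \tag{2}
$$
The first term of $B(d)$ is the cost of the partial map. The number $N_d$ is the effective size of the remaining search. It increases from $N_1=SA$ to $N_A=A^L$.

Throughout, $\Lambda$ is a sufficiently large fixed power of $L\log_2(SA)$, and $\Gamma=32\Lambda$. A tilde hides factors polylogarithmic in $SA$ for fixed $L$.

### A. Learning time

**Theorem 1.** *Let $L\ge h+2$ and $1\le d\le A$. In every environment of Sec. II that has a rewarded sequence, the $k$-coherent mapping agent finds one with probability at least $9/10$ within $O(L\,\Gamma^{L-h}B(d))$ epochs.*

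The difficulty is that a branch of the search in step 2 may build a large map of its own. Such a branch is expensive, and its map is lost when the branch is uncomputed. Our first lemma shows that the agent can measure enough of these branches to cover their cost.

We may assume $k\le A^L$, since lowering a larger $k$ to this value changes $B(d)$ by at most a factor of two. Put $M=\lceil\log_9(SA)\rceil+1$. We say that a run satisfies a bound on $t$ in terms of $m$ *throughout* if the bound holds whenever the run starts its $t$-th epoch with $m$ states on its list. Since $m\le SL$, such a run terminates.

**Lemma 1.** *Let $\epsilon\le1/10$ with $\log(1/\epsilon)=O(L\log(SA))$, and let $\epsilon'=\epsilon/(720MSA)$. Let $\lambda>0$ be known, and let $X_y\ge1$ be numbers that need not be known. Suppose that for all $y\in Y$ and $K'\supseteq K_1$, except with probability $\epsilon'$, the run of $P_y(K')$ satisfies*
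$$
t\le c(X_y)+\lambda m \tag{3}
$$
*throughout and returns a reward if $(\{y\},K')$ is positive.*

*Then, except with probability $\epsilon$, the routine of step 2 satisfies*
$$
t\le c\Big(\Lambda\sum_{y\in Y}X_y\Big)+\Lambda\lambda m
$$
*throughout, and it ends without a reward only if $(Y,K_2)$ is not positive.*

The proof is given in Appendix A. The second lemma bounds what is left after sparse mapping. Let $g(Y,p,K)$ be the expected size of a random cluster. It does not increase when $K$ grows, and it vanishes for $\ell=0$.

**Lemma 2.** *If $C$ is a random cluster for $(Y,p,K)$, then*
$$
\mathbb E\sum_{y\in Y}g(\{y\},1,K\cup C)\le\frac{g(Y,p,K)}p,\qquad g(Y,1,K)\le\frac{g(Y,p,K)}p. \tag{4}
$$

*Proof.* An open path that avoids $K$ and enters $C$ stays in $C$ down to height one. Hence the states gained by adding $y$ to the sample are exactly those reached from $v(y)$ by open paths avoiding $K\cup C$.

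The event $C=C_0$ depends only on the sample and on the transitions out of $C_0$. Conditioned on this event, all other transitions are still independently open with probability $1/d$. The first expression in Eq. (4) is therefore the expected number of states gained, summed over $y$.

Now fix the open transitions and a state $w$ of height at least one. Let $n$ be the number of $y\in Y$ from which $w$ is reached by an open path avoiding $K$. On average over the sample, $w$ contributes $n(1-p)^n$ to this sum and $1-(1-p)^n$ to the cluster size. Both claims follow from
$$
\frac{1-(1-p)^n}{p}=\sum_{i=0}^{n-1}(1-p)^i\ \ge\ \max\{n(1-p)^n,\ \mathbf 1_{n\ge1}\}. \qquad\square
$$

*Proof of Theorem 1.* Define
$$
\Phi=\Phi_\ell(Y,p,K)=|Y|+A\,d^{\,\ell-1}\,\frac{g(Y,p,K)}p,\qquad \mu=\lceil p|Y|d/A\rceil .
$$
Choose the error levels $\epsilon_{L-h-1}=1/10$ and $\epsilon_{\ell-1}=\epsilon_\ell/(2160MSA)$. Then $\log(1/\epsilon_\ell)=O(L\log(SA))$.

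We show by induction on $\ell$ that, except with probability $\epsilon_\ell$, the procedure $\mathrm{Explore}_\ell(Y,p,K)$ returns a reward if $(Y,K)$ is positive and satisfies
$$
t\le c(\Gamma^{\ell+1}\Phi)+\Gamma^\ell\rho\,(\mu+m) \tag{5}
$$
throughout. For $\ell=0$, this is Fact 1. For $\ell\ge1$, we allow each step a failure probability of $\epsilon_\ell/3$.

*Step 1.* Take $R=\lceil\log_2(6/\epsilon_\ell)\rceil$, and put $u=\log(SAL/\epsilon_\ell)$. By the Chernoff bound, each sample forms $O(\mu+u)$ groups and each state contributes $O(u)$ groups. Every search either finishes a group or finds a cluster state, and we give it $O(\rho u)$ epochs. With suitable constants, all these size bounds hold and all searches are correct except with probability $\epsilon_\ell/6$. The step then satisfies $t\le\Lambda\rho(\mu+m)$ throughout.

By Lemma 2 and Markov's inequality, each cluster brings the sum in Eq. (4) down to at most $2g(Y,p,K)/p$ with probability at least $1/2$. Hence, except with probability $\epsilon_\ell/6$,
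$$
\sum_{y\in Y}g(\{y\},1,K_1)\le2g(Y,p,K)/p. \tag{6}
$$

*Step 2.* Put $\Phi_y=Ad^{\ell-1}g(\{y\},1,K_1)$. If $v(y)\notin K'$, then
$$
g(\{y\},1,K')=1+g(\{y\}\times[A],1/d,K').
$$
The recursive call in $P_y(K')$ therefore has potential at most $\Phi_y$. Its value of $\mu$ is one, which is accounted for by the listed state $v(y)$.

By induction, and since $1+c(x)\le c(4+4x)$, Eq. (3) holds with
$$
X_y=4+4\Gamma^\ell\Phi_y,\qquad \lambda=\Gamma^{\ell-1}\rho .
$$
Eq. (6) gives $\sum_yX_y\le8\Gamma^\ell\Phi$. By Lemma 1, the step satisfies
$$
t\le c(8\Lambda\Gamma^\ell\Phi)+\Lambda\Gamma^{\ell-1}\rho\,m
$$
throughout.

*Step 3.* The prefixes in $Z$ lead to distinct states of $v(Y)\setminus K$. By Lemma 2, the potential of this call is at most
$$
Ad^{\ell-1}g(Z,1,K)\le Ad^{\ell-1}g(Y,1,K)\le\Phi .
$$
Its value of $\mu$ is $|Z|\le m$, and its list is contained in that of the caller. It thus satisfies $t\le c(\Gamma^\ell\Phi)+2\Gamma^{\ell-1}\rho m$ throughout. Adding the three bounds gives Eq. (5).

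*Correctness.* Take a rewarded path which shows that $(Y,K)$ is positive. If step 2 ends without a reward, this path meets a state $w\in K_2\setminus K$. The state $w$ is reached from a state of $v(Z)$ by a path avoiding $K$. Joining the two paths at $w$ shows that $(Z\times[A],K)$ is positive. Hence step 3 finds a reward. This completes the induction.

For the call in Eq. (1), we have $g\le(L-1)S$ and $S/p_0=\max\{S,dA^h\}$. This gives $\Phi\le LN_d$. Moreover, $\mu+m\le LS$, and
$$
S\rho=S\sqrt{A/d}+\frac{SA}{dk}\le B(d).
$$
Inserting these values into Eq. (5) proves the theorem. $\square$

### B. A lower bound for all agents

The two costs in Eq. (2) also appear in a lower bound.

**Theorem 2.** *For all $k$, we have $T^*=\Omega(c(\min\{A^L,SA\}))$. If $L\ge h+2$, then for every $1\le d\le A$,*
$$
T^*=\Omega\Big(\min\Big\{\frac{S\sqrt{A/d}}{L^2},\ c(N_d)\Big\}\Big).
$$

The proof is given in Appendices B and C. In the hard environment, each state has about $d$ useful actions, and these lead to random states. The reward lies at the end of a path into which no other transition leads. Intuitively, an agent can either search the $N_d$ useful sequences or recognize this path by its missing incoming transitions. The second option costs about $S\sqrt{A/d}$.

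For $L\le h+1$, Theorem 2 and Fact 1 give $T^*=\Theta(c(A^L))$. For longer epochs we obtain our main result.

**Theorem 3.** *Let $L\ge h+2$ and*
$$
B^*=\min\Big\{c(A^L),\ \min_{1\le d\le A}B(d)\Big\}.
$$
*Then, for all $k$,*
$$
\Omega(B^*/L^2)\ \le\ T^*\ \le\ \Gamma^{O(1)}\min\big\{\Gamma^{L-h-1},\,S^{1/(2(L-h-1))}\big\}\,B^*. \tag{7}
$$
*In particular, $T^*=\tilde\Theta(B^*)$ for fixed $L$. If $L$ and $\log A$ are $S^{o(1)}$, then $T^*$ and $B^*$ agree up to a factor $S^{o(1)}$.*

*Proof.* The function $S\sqrt{A/d}$ decreases in $d$, while $c(N_d)$ is continuous and nondecreasing. There are three cases.

- If $c(N_1)\ge S\sqrt A$, then $B^*\le2c(SA)$, and the first bound of Theorem 2 applies.
- If $c(N_A)\le S$, the second bound with $d=A$ gives $\Omega(c(A^L)/L^2)$.
- Otherwise the two functions are equal at some $d$, and the second bound gives $\Omega(B(d)/L^2)$.

For the upper bound, Fact 1 covers $c(A^L)$, and Theorem 1 gives the first entry of the minimum. For the second entry, put $\ell=L-h-1$ and $d_0=S^{1/\ell}$. If $d\le d_0$, then $S\sqrt{A/d}\ge S\sqrt{A/d_0}$. If $d\ge d_0$, then $\sqrt{N_d}\ge S\sqrt{A/d_0}$. Together with $N_d\ge SA$, this shows $S\,c(A)\le\sqrt{d_0}\,B(d)$ for every $d$. The complete map therefore achieves the second entry.

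Finally, $\min\{\Gamma^\ell,S^{1/(2\ell)}\}\le\exp\sqrt{\tfrac12\ln\Gamma\,\ln S}$, which is $S^{o(1)}$ if $\Gamma=S^{o(1)}$. $\square$

For bounded $A$, the parameter $d$ gives no gain and $B^*$ reduces to the better of the two basic strategies. The advantage of a partial map appears when the number of actions grows.

### C. Many actions and limited coherence

**Corollary 1.** *Let $A\ge S$ and let $L\ge3$ be fixed. Then*
$$
T^*=\tilde\Theta\left(\frac{SA}{k}+S\sqrt A\left(\frac{\sqrt A}{k}\right)^{\frac1{2L-3}}+\sqrt A\,S^{\,1-\frac1{2L-2}}\right). \tag{8}
$$

*Proof.* We have $h=1$ if $A=S$, and $h=0$ otherwise. In both cases $N_d=ASd^{L-2}$ for $d\le S$. Since $c(N_S)\ge B(S)/2$, neither larger values of $d$ nor the term $c(A^L)$ can improve on $B(S)$ by more than a factor of two.

It remains to minimize
$$
S\sqrt{A/d}+\sqrt{ASd^{L-2}}+ASd^{L-2}/k
$$
over $1\le d\le S$. The decreasing first term equals the second at $d_1=S^{1/(L-1)}$ and the third at $d_2=(k/\sqrt A)^{2/(2L-3)}$. Up to a constant factor, the minimum is attained at $d=\max\{1,\min\{d_1,d_2\}\}$. This gives Eq. (8). $\square$

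Classical agents need $\tilde\Theta(SA)$ epochs here, by the case $k=1$. With $T_\infty=\sqrt A\,S^{1-1/(2L-2)}$, we find three regimes, up to polylogarithmic factors.

| Coherence | Optimal strategy | Speedup over the best classical agent |
|---|---|---|
| $k\le\sqrt A$ | complete map | $k$ |
| $\sqrt A\le k\le T_\infty$ | partial map with $d=d_2$ | $\sqrt A\,(k/\sqrt A)^{1/(2L-3)}$ |
| $k\ge T_\infty$ | partial map with $d=d_1$ | $\sqrt A\,S^{1/(2L-2)}$ |

The linear gain of Ref. [4] compares a hybrid agent with its own classical version. Against the best classical agent, it persists only up to $k\approx\sqrt A$.

### D. Directed paths

**Corollary 2.** *Let $q\ge2$ be fixed. Given quantum access to the adjacency matrix of a directed graph on $n$ vertices, one can find a simple directed path with $q$ edges, or report that there is none, with bounded error and $\tilde O(n^{3/2-1/(2q)})$ queries.*

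*Proof.* Color the vertices uniformly at random with $0,\dots,q$, as in Ref. [19]. A given path receives these colors in order with probability $(q+1)^{-(q+1)}$.

Define an environment with $L=q+1$ and $S=A=n+1$. Its states and actions are the vertices and an absorbing sink. The first action $w$ leads to the state $w$ if $w$ has color $0$. Later, the action $w$ leads from $u$ to $w$ if $(u,w)$ is an edge and $w$ has the next color. All other transitions lead to the sink. Every final state other than the sink is rewarded.

Rewarded sequences are exactly the correctly colored paths, and $U_E$ can be implemented with $2q$ adjacency queries. We apply Corollary 1 with $k=\infty$, check the output, and repeat for a constant number of colorings. $\square$

## VI. Conclusions and Outlook

We determined how far the hybrid agent of Ref. [4] can be improved, in the worst case over fully observable DSE environments, once the percepts of unrewarded epochs may be used. The optimum balances the cost $S\sqrt{A/d}$ of a partial map against a search of size $N_d$. For $A\ge S$ and fixed $L\ge3$, this beats both basic strategies by a power of $S$ on an ideal device. With limited coherence, it leads to a regime in which the speedup is sublinear in $k$.

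Our results have three limitations.

- They count epochs and not gates. The agent needs coherent access to its map.
- For growing $L$, the factor between the two sides of Eq. (7) can exceed every polynomial in $L\log(SA)$. A search routine with less overhead per level might remove it.
- The lower bound uses the fact that a state can only be visited by playing a path to it. It does not apply to agents that may query arbitrary transitions, and it does not show that Corollary 2 is optimal.

It would also be interesting to find out whether partial maps give a similar advantage in stochastic environments.

## Appendix A: The search routine and Lemma 1

Put $\eta=1/(20M)$, so that $\epsilon'=\epsilon\eta/(36SA)$. The routine maintains a map $K'$, initially $K_1$, and calls $\mathrm{Search}(Y)$. We describe $\mathrm{Search}(I)$ for a subset $I\subseteq Y$ of size $n$. Write
$$
X_I=\sum_{y\in I}X_y,\qquad j_*=\lceil\log_9n\rceil<M .
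$$

### 1. Amplifying long runs

Consider the process that chooses $y\in I$ uniformly and runs $P_y(K')$. A run is *alive at $\tau$* unless it has stopped without a reward within $\tau$ epochs.

We defer all measurements and use a fresh stopping flag after each epoch. The first $\tau$ epochs of the process then form a unitary circuit with $\tau$ controlled calls of $U_E$. Let $|\phi_\tau\rangle$ be its output, and let $\Pi_\tau$ project onto the alive runs. Later parts of the circuit commute with $\Pi_\tau$, and $\Pi_{\tau+1}\le\Pi_\tau$.

For an integer $\sigma\ge1$, let $\tau_j=3^j\sigma$. Following Ref. [13], we define circuits $\mathcal G_j$. The circuit $\mathcal G_0$ runs the process up to $\tau_0$. The circuit $\mathcal G_{j+1}$ applies $\mathcal G_j$, performs one round of amplitude amplification of $\mathcal G_j$ with respect to $\Pi_{\tau_j}$, and continues the process up to $\tau_{j+1}$.

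Thus $\mathcal G_{j+1}$ uses $\mathcal G_j$ or its inverse three times. By induction, $\mathcal G_j$ takes at most $(j+1)\tau_j$ epochs, which is at most $M\tau_j$ for $j\le j_*$.

Let $w_j=\|\Pi_{\tau_j}\mathcal G_j|0\rangle\|^2$. One round of amplification multiplies the alive component by $3-4w_j$. Hence
$$
\Pi_{\tau_j}\mathcal G_j|0\rangle=f_j\,\Pi_{\tau_j}|\phi_{\tau_j}\rangle,\qquad f_j=\prod_{i<j}(3-4w_i),\qquad|f_j|\le3^j. \tag{A1}
$$

### 2. The routine

$\mathrm{Search}(I)$ starts with $\sigma=1$ and performs *sweeps*. A sweep goes through $j=0,\dots,j_*$.

If $M\tau_j>k$, the call *overflows*. For $n\ge2$, it splits $I$ into two nearly equal halves, calls Search on each in turn, and ends. For $n=1$, it runs $P_y(K')$ directly, adds the resulting list to the map, and ends.

Otherwise it performs a *test*. It runs and measures $\mathcal G_j$ independently $R'$ times and applies the first rule that fits.

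1. If a run has found a reward, return it and stop the whole routine.
2. If an alive run has listed at least $\tau_j/(2\lambda)$ states, add its list to $K'$ and start a new sweep.
3. If more than $\eta R'$ runs are alive, double $\sigma$ and start a new sweep.
4. Otherwise, go on to $j+1$. If $j=j_*$, end this call.

All blocks contain at most $k$ epochs. There are at most $2|Y|$ calls, and each uses at most $\log_2k+2$ values of $\sigma$. Rule 2 is applied at most $SL$ times in total. Since $k\le A^L$, the number of tests is $(SAL)^{O(1)}$.

Call a run *poor at $\tau_j$* if it is alive, has no reward, and has listed fewer than $\tau_j/(2\lambda)$ states. When rule 3 applies, all alive runs are poor. By the Chernoff and union bounds, we can choose $R'=O(M\log(SAL/\epsilon))$ such that, except with probability $\epsilon/2$, every test has the following properties.

(i) Rule 3 is not applied if $\mathcal G_j$ yields a poor run with probability at most $\eta/2$.

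(ii) Rule 4 is not applied if $w_j\ge2\eta$.

Except with probability $|Y|\epsilon'\le\epsilon/2$, all direct runs also behave as assumed in Lemma 1. We assume these events from now on.

### 3. Correctness

Suppose that a sweep passes all its tests. By (ii), $w_j<2\eta$ for all $j\le j_*$. Eq. (A1) then gives
$$
f_{j_*}^2\ge9^{j_*}(1-8\eta/3)^{2j_*}\ge n\,(1-16\eta M/3)\ge0.7\,n .
$$
If $(I,K')$ were positive, the process would be alive at all times with probability at least $0.9/n$. This would give $w_{j_*}\ge0.63>2\eta$, a contradiction.

If the routine ends without a reward, every $y$ has been covered by such a sweep or by a direct run. At that time $(\{y\},K')$ was not positive. This remains true for the larger map $K_2$.

### 4. Cost

A poor run that satisfies Eq. (3) has $c(X_y)>\tau_j/2$. In a test we have $\tau_j\le k$, so $c(\tau_j^2/16)\le\tau_j/4+\tau_j/16$. Such a run therefore has $X_y>\tau_j^2/16$, which holds for at most $16X_I/\tau_j^2$ prefixes.

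By Eq. (A1), $\mathcal G_j$ yields a poor run with probability at most
$$
9^j\left(\frac{16X_I}{n\tau_j^2}+\epsilon'\right)\le\frac{16X_I}{n\sigma^2}+\frac\eta4 .
$$
By (i), $\sigma$ is not doubled once $\sigma^2\ge64X_I/(n\eta)$. Since $X_I\ge n$, we always have $\sigma^2\le256X_I/(n\eta)$. It follows that
$$
M\tau_j\le\Lambda_0\sqrt{X_I}\quad\text{for all }j\le j_*,\qquad\Lambda_0=48M/\sqrt\eta . \tag{A2}
$$

A sweep up to test $j$ costs at most $\frac32R'M\tau_j$ epochs. If it ends with rule 2, this is at most $3R'M\lambda$ per added state. Lists added at different times are disjoint, because each lies outside the current map. Completed sweeps of this kind, together with the terms $\lambda m$ of the direct runs, therefore cost at most $\Lambda\lambda m$ at any time.

We call all remaining cost *unpaid*, including that of the sweep in progress. The unpaid sweeps of one call have different values of $\sigma$. By Eq. (A2), they cost at most
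$$
\Lambda_1\min\{k,\Lambda_0\sqrt{X_I}\},\qquad \Lambda_1=\tfrac32R'(\log_2k+2).
$$

Also by Eq. (A2), a call overflows only if $X_I>k^2/\Lambda_0^2$. If it splits, the unpaid sweeps of its two halves cost at most
$$
2\Lambda_1k\le2\Lambda_1\Lambda_0^2X_I/k .
$$
If it starts a direct run, the unpaid cost of that run is at most $c(X_I)\le(\Lambda_0+1)X_I/k$.

The sets $I$ at the same depth of the splitting are disjoint, and there are $O(M)$ depths. The total unpaid cost is thus at most
$$
\Lambda_1\Lambda_0\sqrt{X_Y}+O(M\Lambda_1\Lambda_0^2)\,X_Y/k\ \le\ c(\Lambda X_Y).
$$
The required size of $\Lambda$ depends on neither $\lambda$ nor the $X_y$. This proves Lemma 1. $\square$

## Appendix B: An adversary bound for limited coherence

**Lemma 3.** *Let $E,E'$ be jointly random environments, where $E'$ has exactly one rewarded sequence $\vec x$. Let $H$ be an event of probability at least $9/10$. Let $\mathcal D_1,\mathcal D_2$ be random sets of sequences such that $E$ and $E'$ give the same percepts and reward outside $\{\vec x\}\cup\mathcal D_1\cup\mathcal D_2$. Suppose that for all $\vec a$ and $i=1,2$,*
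$$
\Pr[\vec x=\vec a\mid E]\le\frac1N,\qquad\Pr[H,\ \vec a\in\mathcal D_i\mid E]\le\alpha_i,\qquad\Pr[\vec a\in\mathcal D_i\mid E']\le\beta_i ,
$$
*with $\alpha_i\beta_i\le\gamma^2$. Then $T^*=\Omega(\min\{1/\gamma,\,c(N)\})$.*

*Proof.* Since $T^*\ge1$, we may assume $N\ge100$. Take a successful agent that never uses more than $T$ epochs, and put $\kappa=2\min\{k,T\}$.

Merge consecutive blocks until they contain at least $\kappa/2$ epochs. After deferring measurements and padding, we obtain an agent with blocks of exactly $\kappa$ epochs and at most $4T$ epochs in total. Its coin tosses are included in the blocks.

*One block.* Fix $E,E'$ and the sets $\mathcal D_i$, and run one block in both environments from the same state. Let $\psi_t,\psi'_t$ be the states before the $t$-th epoch, and let $\Delta$ be the largest distance between the two states during the block. Write $P$ for projectors on the action register, and put
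$$
u_t=\|P_{\vec x}\psi_t\|,\qquad u=\sum_tu_t,\qquad w=\sum_{t,i}\|P_{\mathcal D_i}\psi_t\|\,\|P_{\mathcal D_i}\psi'_t\| .
$$
One epoch changes $\mathrm{Re}\langle\psi_t|\psi'_t\rangle$ by at most
$$
2\|P_{\vec x}\psi_t\|\,\|P_{\vec x}\psi'_t\|+2\sum_i\|P_{\mathcal D_i}\psi_t\|\,\|P_{\mathcal D_i}\psi'_t\| .
$$
Since $\|P_{\vec x}\psi'_t\|\le u_t+\Delta$, summation gives $\Delta^2/2\le2u^2+2u\Delta+2w$. Using $2u\Delta\le4u^2+\Delta^2/4$ and the Cauchy–Schwarz inequality, we find
$$
\Delta^2/2\le12\kappa\sum_tu_t^2+4w. \tag{B1}
$$

*Transcripts.* Let $p(z)$ and $p'(z)$ be the probabilities of a sequence $z$ of block outcomes in $E$ and $E'$. Cut the tree of transcripts at the first vertices with $p'(z)>100\,p(z)$. Let $F\in[0,1]$ be the sum of $\sqrt{p(z)p'(z)}$ over the leaves of the cut tree. These leaves are of three kinds.

- Leaves created by a cut contribute at most $1/10$.
- Complete transcripts with an output other than $\vec x$ contribute at most $\sqrt{1/10}$, since the agent succeeds in $E'$.
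- Complete transcripts with output $\vec x$ contribute at most $N^{-1/2}$ in expectation, since the output in $E$ equals $\vec x$ with probability at most $1/N$.

Hence $\mathbb EF\le0.52$, and
$$
\mathbb E[\mathbf 1_H(1-F)]\ge0.38. \tag{B2}
$$

At an inner vertex $z$, let $\Delta_z$ be the value of $\Delta$ for the next block. The outcome distributions $\nu,\nu'$ of this block satisfy $\sum_o\sqrt{\nu(o)\nu'(o)}\ge1-\Delta_z^2/2$, because this sum is at least the overlap of the two final states. Telescoping over the tree gives
$$
1-F\le\sum_{z\text{ inner}}\sqrt{p(z)p'(z)}\ \Delta_z^2/2 .
$$

We insert Eq. (B1) and treat its two terms separately. In the first term, we use $\sqrt{pp'}\le10p$ and then extend the sum to all unfinished transcripts. The quantities $p$ and $\psi_t$ depend only on $E$ and $z$. The expectation of this term is therefore at most $120\kappa\cdot4T/N$.

In the second term, the Cauchy–Schwarz inequality bounds the contribution of each $i$ on the event $H$ by
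$$
4\Big(\mathbb E\,\mathbf 1_H\sum_{z,t}p\,\|P_{\mathcal D_i}\psi_t\|^2\Big)^{1/2}\Big(\mathbb E\sum_{z,t}p'\,\|P_{\mathcal D_i}\psi'_t\|^2\Big)^{1/2}\le16T\sqrt{\alpha_i\beta_i}.
$$
With Eq. (B2), we obtain
$$
0.38\le480\,\kappa T/N+32\,T\gamma .
$$
Thus $T=\Omega(1/\gamma)$ or $T\min\{k,T\}=\Omega(N)$. The second case implies $T=\Omega(c(N))$. $\square$

## Appendix C: The isolated-path environment

Here we prove Theorem 2. A *sink* is a state whose actions all lead to the sink of the next step. The final sink is not rewarded.

### 1. The first bound

If $L\le h+1$, let the first $L-1$ steps form a complete tree. Otherwise, let $S-1$ prefixes of length $h+1$ lead through a tree to distinct states, and send the others to the sink. Continue each of these states along action 1 up to step $L-1$, and send the other actions to the sink.

In $E$, the last step always leads to the sink. In $E'$, one uniformly random last transition out of a non-sink state leads to a rewarded state. Lemma 3 applies with empty sets $\mathcal D_i$ and with $N=A^L$ or $N=(S-1)A$, respectively.

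### 2. Construction for the second bound

Put $W=S-1$, $D=\lceil d\rceil$ and $b=\lfloor A/D\rfloor\ge A/(4d)$. The environment begins with a fixed tree that has $W_0$ leaves.

- If $dA^h\ge S$, the tree is complete, with depth $h$ and $W_0=A^h$.
- Otherwise, it has depth $h+1$ and $W_0=W$. The remaining prefixes lead to the sink.

The tree is followed by $n$ random layers and the last step. Here $n=L-h-1$ in the first case and $n=L-h-2$ in the second. In both cases,
$$
W_0D\ge W,\qquad N:=W_0D^nA\ge\tfrac23N_d .
$$

Each random layer has $W$ states and a sink. For each non-sink state just before layer $i$, fix $D$ disjoint sets of $b$ actions. We call a state together with one such set a *slot* of layer $i$. Independently for each slot $e$, choose a uniform action $a_e$ in the slot and a uniform target $v_e\in[W]$. The action $a_e$ leads to $v_e$. All other actions, including all actions of the last step, lead to the sink. This defines $E$.

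Independently of $E$, choose
$$
\xi=(v_0,j_1,\dots,j_n,a_*)\in[W_0]\times[D]^n\times[A]
$$
uniformly. Let $e_i$ be the $j_i$-th slot of $v_{i-1}$, and let $v_i=v_{e_i}$. The sequence $\vec x$ leads to $v_0$ and continues with $a_{e_1},\dots,a_{e_n},a_*$. Given $E$, it is uniform on $N$ sequences.

To obtain $E'$, we *move* every slot $e\ne e_i$ of layer $i$ whose target is $v_i$. Such a slot receives a fresh uniform action $a'_e$ and a fresh uniform target in $[W]\setminus\{v_i\}$. Finally, the transition $(v_n,a_*)$ leads to a rewarded state. Each $v_i$ now has only one prefix leading to it, so $\vec x$ is the only rewarded sequence.

If $n=0$, Lemma 3 applies with empty sets $\mathcal D_i$. We therefore assume $n\ge1$.

### 3. The event $H$

Let $\pi_i(v)=\Pr[v_i=v\mid E]$. The number $\chi_i=\mathbb E\,\pi_i(v_i)$ is the probability that two independent choices of $\xi$ in the same $E$ meet in layer $i$.

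The two paths use the same slot of layer $i$ with probability $\chi_{i-1}/D$. Different slots have independent targets. Therefore
$$
\chi_0=1/W_0,\qquad\chi_i\le\chi_{i-1}/D+1/W .
$$
Since $W_0D\ge W$, this gives $\chi_i\le(i+1)/W$ for $i\ge1$, and so $\sum_{i=1}^n\chi_i\le2n^2/W$.

Put $\theta=20n^2/W$, and let $H$ be the event that $\pi_i(v_i)\le\theta$ for all $1\le i\le n$. By Markov's inequality, $\Pr[H]\ge9/10$. For every $v$ we have
$$
\Pr[H,\ v_i=v\mid E]\le\theta. \tag{C1}
$$

### 4. Sequences that distinguish the environments

Let $\vec a\ne\vec x$ receive different answers in $E$ and $E'$. Its two trajectories cannot first separate in the last step, because that would require $\vec a=\vec x$. They therefore first separate at a moved slot $e$, where $\vec a$ plays $a_e$ or $a'_e$. Let $\mathcal D_1$ and $\mathcal D_2$ be the sets of sequences of these two kinds, respectively.

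First condition on $E$. In each layer $i$, the trajectory of $\vec a$ in $E$ plays an action from at most one slot $e$. This slot is moved only if $v_i=v_e$. If it is moved, its fresh action equals the played action with probability $1/b$. By Eq. (C1), we can take
$$
\alpha_1=n\theta,\qquad\alpha_2=n\theta/b .
$$

Now condition on $\xi$ and on the values of $e_1,\dots,e_n$. The other slots are still independent and uniform. The value of such a slot in $E'$ is uniform among the values with a target other than $v_i$, whether or not the slot was moved. Hence, even after conditioning further on $E'$, each of these slots was moved with probability $1/W$, and in that case its old action is uniform.

The trajectory of $\vec a$ in $E'$ also uses at most one slot per layer. We can therefore take
$$
\beta_1=\frac n{Wb},\qquad\beta_2=\frac nW .
$$

Both products $\alpha_i\beta_i$ equal $20n^4/(W^2b)$. Lemma 3 thus applies with
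$$
\frac1\gamma=\frac{W\sqrt b}{\sqrt{20}\,n^2}=\Omega\Big(\frac{S\sqrt{A/d}}{L^2}\Big)
$$
and $N\ge\frac23N_d$. This proves Theorem 2. $\square$
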